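# A Definition-Independent Lower Bound for Structure-Based Causality

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Pearl updated their definition of actual causality to handle an example of Hopkins and Pearl. Aleksandrowicz, Chockler, Halpern, and Ivrii showed that, in binary models, the update raises the complexity of recognizing a singleton cause from NP to $\Sigma_2^P$. We determine how much of this increase is forced on *every* definition that satisfies three principles: overdetermining events are causes, the loader in examples of the Hopkins–Pearl type is not a cause, and causes survive when the effect is tied to them more closely.

Any two of the principles can be satisfied in NP. Every definition that satisfies all three is $\Delta_2^P$-hard. If the effect may be given by a circuit, it is hard for the symmetric-alternation class $S_2^P$. This bound is exact: a language many-one reduces to every such definition if and only if it is in $S_2^P$. We also construct a definition for binary models that lies in $\Delta_2^P/\mathrm{poly}$ and returns every verdict forced by the principles, although we do not show that it satisfies the third principle itself. Adding a fourth principle forces $\Sigma_2^P$-hardness.

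## 1 Introduction

Definitions of actual causality are usually revised in response to examples. The definition of Halpern and Pearl (2001), which we call the *original HP definition*, was revised because of the following one, due to Hopkins and Pearl (2003). One person loads a gun for a second, who does not fire it. A third shoots the prisoner dead. The original definition counts the loader as a cause of the death. The *updated HP definition* (Halpern and Pearl 2005) does not.

The revision has a computational cost. In binary models, deciding whether $X=x$ is a cause of $\varphi$ is NP-complete under the original definition (Eiter and Lukasiewicz 2002). Aleksandrowicz, Chockler, Halpern, and Ivrii (2014; 2017), henceforth ACHI, showed that it is $\Sigma_2^P$-complete under the updated one. Halpern (2015) later proposed a *modified* definition, under which causality is only $D^P$-complete. There, however, an overdetermining event is merely part of a cause, and recognizing parts of causes is again $\Sigma_2^P$-complete (Alechina, Halpern, and Logan 2017). Other work treats other definitions (Meliou et al. 2009) or restricted models (Caltais, Lopuhaä-Zwakenberg, and Stoelinga 2026).

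Each of these results concerns a particular definition. None of them says whether a different repair could have stayed in NP, or whether the full jump to $\Sigma_2^P$ was unavoidable. We study these questions by fixing three principles and quantifying over all definitions that satisfy them. We know of no earlier lower bound of this kind for actual causality.

The answer comes from an exchange of quantifiers. The updated definition accepts an event if *some contingency passes every test*. The principles force us to reject an event exactly when *some test defeats every contingency*. Separating these two cases is the task that defines the class $S_2^P$ (Canetti 1996; Russell and Sundaram 1998). We show that, with effects given by circuits, $S_2^P$ is precisely the class of languages that many-one reduce to every definition satisfying the principles. With effects given by formulas, every such definition is still $\Delta_2^P$-hard. So, unless the polynomial hierarchy collapses, no such definition is in NP, and some are not $\Sigma_2^P$-hard.

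We then give an upper bound. In binary models, there is a definition between the two HP definitions that returns all the forced verdicts and can be decided with an NP oracle and polynomial advice. Like the HP definitions, it ignores the names of variables and the way the equations are written. Finally, we identify a principle about conjunctive effects that accounts for the rest of the jump to $\Sigma_2^P$.

Sections 2 and 3 contain the background, and Section 4 states the principles. Section 5 gives the results on causality and Section 6 those on blame. The two longer proofs are in the appendix.

## 2 Causal Models and Causality: A Review

### 2.1 Causal models

A causal model $M$ has exogenous variables, a finite set $\mathcal V$ of endogenous variables, and an equation for each endogenous variable. All our models are *binary*, and *recursive*: the equations are listed so that each uses only exogenous and earlier variables. A *context* $\vec u$ sets the exogenous variables, and so gives each variable its *actual value*.

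An *effect* $\varphi$ is a Boolean combination of events $Y=y$ with $Y\in\mathcal V$. We write $(M,\vec u)\models[\vec Y\gets\vec y]\varphi$ if $\varphi$ holds after the equations for $\vec Y$ are replaced by the constants $\vec y$. Equations and effects are represented by Boolean circuits unless we say otherwise. The NP and $\Sigma_2^P$ upper bounds quoted above hold for this representation, since they require only polynomial-time evaluation.

An *instance* is a tuple $I=(M,\vec u,\varphi,X)$ with $X\in\mathcal V$. We always write $x$ for the actual value of $X$, and $\bar x$ for the other value. A *definition of causality* is any set $L$ of instances in each of which $(M,\vec u)\models\varphi$. Membership means that $X=x$ is a cause of $\varphi$ according to $L$. We regard malformed strings as instances with a false effect.

A model is *flat* if its equations use only exogenous variables. In a flat model and a given context, a set $S\subseteq\mathcal V$ is *breaking* if $\varphi$ is false when exactly the variables in $S$ are flipped from their actual values.

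### 2.2 Causality

We state the HP definitions for singleton causes in a form that exposes their quantifiers.

A *contingency* is a setting $\vec W\gets\vec w$ with $\vec W\subseteq\mathcal V\setminus\{X\}$. A *test* is a pair $(G,H)$ of subsets of $\mathcal V\setminus\{X\}$. The contingency *passes* the test if the following hold in $(M,\vec u)$:

- **AC1.** $\varphi$.
- **AC2(a).** $[X\gets\bar x,\ \vec W\gets\vec w]\neg\varphi$.
- **AC2(b).** $[X\gets x,\ (\vec W\setminus G)\gets\vec w,\ (H\setminus\vec W)\gets\vec h^*]\varphi$, where $\vec h^*$ gives the actual values.

Thus a test withdraws the part of the contingency that lies in $G$, and freezes the variables of $H$ that lie outside the contingency.

**Definition 2.1.** An instance belongs to

- $L_{\rm orig}$ if some contingency passes every test with $G=\emptyset$;
- $L_{\rm upd}$ if some contingency passes every test;
- $L_{\max}$ if every test is passed by some contingency.

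An instance outside $L_{\max}$ is *screened*.

The first two languages are the original and the updated HP definitions. Clearly $L_{\rm upd}\subseteq L_{\rm orig}\cap L_{\max}$.

In the Hopkins–Pearl example, $\varphi=(A\wedge B)\vee C$, with $A=C=1$ and $B=0$. The contingency $B\gets1,\ C\gets0$ makes $A=1$ a cause according to $L_{\rm orig}$. But every contingency that satisfies AC2(a) sets $C$ to 0, and so fails the test $(\{B\},\emptyset)$. The instance is screened.

**Lemma 2.2.** *Let $M$ be flat and $(M,\vec u)\models\varphi$.*

*(a) $I\in L_{\rm upd}$ iff $X$ belongs to an inclusion-minimal breaking set.*

*(b) $I$ is screened iff there is a set $G\subseteq\mathcal V\setminus\{X\}$ such that $S\setminus(G\cup\{X\})$ is breaking whenever $S$ is breaking and contains $X$.*

**Proof:** In a flat model, setting a variable to its actual value has no effect. So a contingency that flips the set $T$ passes $(G,H)$ iff $T\cup\{X\}$ is breaking and $T\setminus G$ is not. This gives (b).

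If the contingency passes every test, then no subset of $T$ is breaking, so every minimal breaking subset of $T\cup\{X\}$ contains $X$. Conversely, if $S$ is a minimal breaking set containing $X$, take $T=S\setminus\{X\}$. ∎

## 3 Relevant Complexity Classes

Recall that $\Delta_2^P=\mathrm P^{\rm NP}$. The class $\Delta_2^P/\mathrm{poly}$ also allows a polynomially long advice string that depends only on the input length. The class $\mathrm{ZPP}^{\rm NP}$ consists of the languages decided by randomized algorithms with an NP oracle that never err and run in expected polynomial time. Reductions are polynomial-time and many-one unless we say otherwise.

**Definition 3.1** (Canetti 1996; Russell and Sundaram 1998). A language $K$ is in $S_2^P$ if there is a polynomial-time predicate $Q$ such that, with $y$ and $z$ ranging over strings of some length polynomial in $|\sigma|$,

$$\sigma\in K\Rightarrow\exists y\forall z\ Q(\sigma,y,z),\qquad \sigma\notin K\Rightarrow\exists z\forall y\ \neg Q(\sigma,y,z).$$

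Russell and Sundaram (1998) and Cai (2007) showed that

$$\Delta_2^P\cup\mathrm{MA}\subseteq S_2^P\subseteq\mathrm{ZPP}^{\rm NP}.$$

The last class is contained in $\Sigma_2^P\cap\Pi_2^P$. We also use the following results.

**Theorem 3.2** (Fortnow et al. 2008). *Given a circuit that computes the 0–1 payoff matrix of a zero-sum game, and $k$ in unary, an interval of length at most $1/k$ containing the value of the game can be found, without error, in expected polynomial time with an NP oracle.*

**Theorem 3.3** (Bshouty et al. 1996). *There is a randomized algorithm with an NP oracle that, given the number of inputs and a bound on the circuit size of an unknown Boolean function, finds a circuit for it in expected polynomial time using equivalence queries.*

An equivalence query submits a circuit, and receives either confirmation or an arbitrary input on which the circuit is wrong.

## 4 Three Principles for Causality

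The principles constrain a definition only on flat binary models. They say nothing about preemption or causal chains.

Write $I\preceq I'$ if the instances differ at most in their effects $\varphi$ and $\varphi'$, and the following implications are valid:

$$(X=x)\wedge\varphi\Rightarrow\varphi',\qquad (X\ne x)\wedge\neg\varphi\Rightarrow\neg\varphi'.$$

That is, $\varphi'$ has the same truth value as $X=x$ wherever $\varphi$ does. This relation is reflexive and transitive.

**Definition 4.1.** A definition of causality is *principled* if it satisfies the following conditions in all flat binary models.

- **P1 (overdetermination).** Let $X\in S\subseteq\mathcal V$. Suppose that, with the variables outside $S$ at their actual values, $\varphi$ holds iff at least one variable in $S$ has its actual value. Then $X=x$ is a cause of $\varphi$.
- **P2 (the loader).** Suppose that $\varphi$ is equivalent to
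$$\big(X=x\wedge(B_1\ne b_1\vee\dots\vee B_k\ne b_k)\big)\vee\alpha,$$
where $k\ge0$, the $B_i$ are variables other than $X$ with actual values $b_i$, and $\alpha$ mentions none of $X,B_1,\dots,B_k$. Then $X=x$ is not a cause of $\varphi$.
- **P3 (monotonicity).** If $I$ is accepted and $I\preceq I'$, then $I'$ is accepted.

P1 says that each member of a firing squad, all with live ammunition, is a cause of the death. P2 is the Hopkins–Pearl example with $k$ guns loaded, none of them fired, and an unrelated mechanism $\alpha$ that kills the prisoner. P3 is in the spirit of Young's (1985) monotonicity axiom for cooperative games.

**Theorem 4.2.** *Every definition $L$ with $L_{\rm upd}\subseteq L\subseteq L_{\max}$ that is closed upward under $\preceq$ is principled. In particular, $L_{\rm upd}$ and $L_{\max}$ are principled. Conversely, on flat models, every principled definition contains $L_{\rm upd}$ and is contained in $L_{\max}$.*

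**Proof:** The hypothesis of P1 says that $S$ is a minimal breaking set containing $X$. By Lemma 2.2(a), P1 is therefore equivalent to containing $L_{\rm upd}$ on flat models.

The instances in P2 are screened by $G=\{B_1,\dots,B_k\}$. Indeed, a breaking set falsifies $\alpha$, and resetting $X$ and $G$ leaves both disjuncts false. So every subset of $L_{\max}$ satisfies P2. This proves the first claim. If $I\preceq I'$, then a contingency that passes a test in $I$ also passes it in $I'$. This proves the second.

It remains to show that a principled definition rejects every screened flat instance $I$. We may assume that $\varphi$ is actually true. Take $G$ from Lemma 2.2(b). Let $\alpha$ be the result of substituting the actual values of $X$ and $G$ into $\varphi$, and put

$$\varphi'=\Big(X=x\wedge\bigvee_{B\in G}B\ne b\Big)\vee\alpha,$$

where $b$ is the actual value of $B$.

Suppose that $X=x$ and $\varphi$ hold. Either some variable of $G$ is flipped or $\alpha$ holds, so $\varphi'$ holds. Suppose instead that $X\ne x$ and $\varphi$ fails. Then $\alpha$ fails by the choice of $G$, so $\varphi'$ fails. Hence $I\preceq I'$, where $I'$ has effect $\varphi'$. P2 rejects $I'$, so P3 rejects $I$. ∎

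Call a definition *admissible* if, on flat models, it lies between $L_{\rm upd}$ and $L_{\max}$. By Theorem 4.2, these are the definitions that return every verdict forced by the principles. Being part of a cause under Halpern's modified definition is principled, since in flat binary models the causes of that definition are the minimal breaking sets.

No lower bound beyond NP can be obtained from just two of the principles.

**Proposition 4.3.** *Any two of P1–P3 are satisfied by a definition in NP.*

**Proof:** But-for causality satisfies P2 and P3, and $L_{\rm orig}$ satisfies P1 and P3.

For P1 and P2, accept a flat instance with a true effect if $X$ lies in a breaking set $S$ such that $S\setminus\{Y\}$ is not breaking for any $Y\in S$. This condition is in NP and satisfies P1. In the situation of P2, a breaking set that contains $X$ remains breaking when we delete some $B_i$ from it or, if it contains no $B_i$, when we delete $X$. So P2 holds. ∎

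## 5 Complexity for Arbitrary Definitions

### 5.1 The lower bound

We use essentially the construction from ACHI's proof of $\Sigma_2^P$-hardness (compare also Eiter and Gottlob 1993). The new observation is part (b) of the following lemma.

**Lemma 5.1.** *From a circuit $Q(y,z)$, with $y,z\in\{0,1\}^m$ and $m\ge1$, we can construct in polynomial time a flat binary instance $I_Q$ such that*

*(a) $I_Q\in L_{\rm upd}$ iff $\exists y\forall z\,Q(y,z)$;*

*(b) $I_Q$ is screened iff $\exists z\forall y\,\neg Q(y,z)$.*

*If $Q$ is a formula, then so is the effect of $I_Q$.*

**Proof:** The endogenous variables are the candidate cause $A$, the variables $Y_i^0,Y_i^1$ for $i\le m$, and $\vec Z=\{Z_1,\dots,Z_m\}$. Each equals an exogenous variable whose value is 0. Put

$$\hat y=\{Y_i^{y_i}:i\le m\},\qquad \tilde z=\{Z_j:z_j=1\}.$$

Choose $\varphi$ so that the breaking sets are exactly

1. $\hat y\cup\vec Z\cup\{A\}$, for all $y$; and
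2. $\hat y\cup\tilde z$, for all $y,z$ such that $\neg Q(y,z)$.

Explicitly, $\neg\varphi$ is

$$\bigwedge_i(Y_i^0\ne Y_i^1)\ \wedge\ \Big((A=1\wedge\vec Z=\vec1)\vee\big(A=0\wedge\neg Q(\vec Y^1,\vec Z)\big)\Big).$$

The empty set is not breaking, so $\varphi$ is actually true.

The breaking sets that contain $A$ are those of type 1. The proper breaking subsets of the one indexed by $y$ are the sets of type 2 with the same $y$. So it is minimal iff $\forall z\,Q(y,z)$, which proves (a).

If $\neg Q(y,z)$ holds for all $y$, take $G=\vec Z\setminus\tilde z$. Deleting $G\cup\{A\}$ turns every set of type 1 into one of type 2. Conversely, a set $G$ with this property contains no $Y_i^b$, and the string $z$ with $\tilde z=\vec Z\setminus G$ satisfies $\neg Q(y,z)$ for all $y$. This proves (b). ∎

In particular, $L_{\rm upd}$ is $\Sigma_2^P$-complete and $L_{\max}$ is $\Pi_2^P$-complete. We can now bound everything in between.

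**Theorem 5.2.** *Every admissible definition, and hence every principled one, is $S_2^P$-hard in flat binary models. If effects must be written as formulas, it is still $\Delta_2^P$-hard.*

**Proof:** Let $K\in S_2^P$. Given $\sigma$, let $Q$ be a circuit for the predicate of Definition 3.1 with $\sigma$ fixed. If $\sigma\in K$, then $I_Q\in L_{\rm upd}$. Otherwise $I_Q$ is screened. So an admissible definition accepts $I_Q$ iff $\sigma\in K$.

For formulas, we use the following $\Delta_2^P$-complete problem (Krentel 1988): does a given formula $\psi(y_1,\dots,y_m)$ have a lexicographically greatest satisfying assignment that ends in 1? As in Russell and Sundaram's proof that $\Delta_2^P\subseteq S_2^P$, we let the two sides compete:

$$Q(y,z)=\psi(y)\wedge y_m\wedge\neg\big(\psi(z)\wedge z>_{\rm lex}y\big).$$

This is a formula of polynomial size. If the answer is yes, the greatest satisfying assignment $y$ satisfies $Q(y,z)$ for all $z$. If the answer is no, let $z$ be the greatest satisfying assignment, or any string if there is none. Every satisfying $y$ that ends in 1 is smaller than $z$, so $Q(y,z)$ fails for all $y$. Lemma 5.1 again applies. ∎

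### 5.2 The bound is exact

Regard an instance as a zero-sum game. One player chooses a contingency, the other simultaneously chooses a test, and the first player receives 1 if the test is passed and 0 otherwise.

**Lemma 5.3.** *There is a randomized algorithm with an NP oracle, running in expected polynomial time, that on every instance $I$ outputs one of the statements "$I\in L_{\max}$" and "$I\notin L_{\rm upd}$". Its output is always true. It needs only a circuit for the payoff matrix.*

**Proof:** The game has value 1 if $I\in L_{\rm upd}$, and value 0 if $I$ is screened. Apply Theorem 3.2 with $k=3$. If the interval excludes 0, output the first statement. Otherwise it excludes 1, and we output the second. ∎

We can now state the main result.

**Theorem 5.4.** *Let $K$ be any language.*

*(a) $K$ many-one reduces to every principled definition iff $K\in S_2^P$.*

*(b) If $K$ Turing-reduces in polynomial time to every principled definition, then $K\in\mathrm{ZPP}^{\rm NP}$.*

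*In both parts, the reduction may depend on the definition.*

**Proof outline:** One direction of (a) is Theorem 5.2. A single reduction that works for both $L_{\rm upd}$ and $L_{\max}$ puts $K$ in $S_2^P$. Diagonalization removes the assumption that it is the same reduction. For (b), we answer queries using Lemma 5.3, while keeping the answers consistent with P3. The full proof is in Appendix A. ∎

Thus, unless the polynomial hierarchy collapses, some principled definition is not $\Sigma_2^P$-hard, even under Turing reductions.

Lemma 5.3 does not itself supply a definition. Where the principles are silent, its output depends on its coins and on how the model is written. A reasonable definition should depend on neither.

The *profile* of an instance is the function that gives the truth value of $\varphi$ under each intervention. Here an intervention specifies, for each variable, whether it is left alone, held at its actual value, or flipped. We list $X$ first. A definition is *invariant* if it gives the same verdict on instances whose profiles agree up to a permutation of the other variables. The three languages of Definition 2.1 are invariant.

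**Theorem 5.5.** *There is an invariant definition $L^*\in\Delta_2^P/\mathrm{poly}$ such that, in all binary models,*

$$L_{\rm upd}\subseteq L^*\subseteq L_{\rm orig}\cap L_{\max}.$$

*If some language in $\mathrm{DTIME}(2^{O(n)})$ requires SAT-oracle circuits of size $2^{\Omega(n)}$ for all large $n$, then $L^*$ can be taken to be $\Delta_2^P$-complete.*

**Proof outline:** With an NP oracle and fixed coins, we replace the instance by a circuit that depends only on its profile up to permutation. We apply Lemma 5.3 to that circuit. The advice supplies the coins. The full proof is in Appendix B. ∎

The definition $L^*$ is admissible, so it satisfies P1 and P2. It agrees with the two HP definitions whenever they agree with each other. By the relativized Karp–Lipton theorem, $L_{\rm upd}$ is not in $\Delta_2^P/\mathrm{poly}$ unless the hierarchy collapses. By Theorem 5.2, removing the advice unconditionally would prove $S_2^P=\Delta_2^P$.

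We offer $L^*$ as an upper bound rather than as an analysis of causation. We have not shown that it satisfies P3, and we do not know whether any principled definition lies in $\Delta_2^P/\mathrm{poly}$.

### 5.3 Varying the principles

What accounts for the remaining distance to $\Sigma_2^P$? Consider one more condition on flat binary models.

- **P4 (conjunction).** If $X=x$ is a cause of $\varphi$, and $\varphi$ is equivalent to $\psi_1\wedge\psi_2$, then $X=x$ is a cause of $\psi_1$ or of $\psi_2$.

Both HP definitions satisfy P4: the contingency that works for $\varphi$ also works for a conjunct that it falsifies in AC2(a).

**Theorem 5.6.** *An admissible definition that satisfies P4 coincides with $L_{\rm upd}$ on flat binary models. It is therefore $\Sigma_2^P$-hard.*

**Proof:** Suppose that $\varphi$ is actually true and that $X$ lies in no minimal breaking set. We must show that the instance is rejected. If there are no breaking sets, it is screened.

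Otherwise, for each breaking set $S$, choose a minimal breaking set $T_S\subseteq S$. Let $\psi_S$ be an effect whose breaking sets are exactly $S$ and $T_S$. Since $X\notin T_S$, the instance with effect $\psi_S$ is screened by $G=S\setminus(T_S\cup\{X\})$. So $X=x$ is a cause of no $\psi_S$. As $\varphi$ is equivalent to $\bigwedge_S\psi_S$, repeated use of P4 shows that it is not a cause of $\varphi$. Hardness follows from Lemma 5.1(a). ∎

In the other direction, membership in NP can be ruled out without P3, if the unused mechanism in P2 is allowed to be arbitrary.

- **P2′.** If $\varphi$ is equivalent to $\alpha\vee\beta$, where $\alpha$ and $\beta$ share no variables, $X$ does not occur in $\alpha$, and $\beta$ is actually false, then $X=x$ is not a cause of $\varphi$.

**Theorem 5.7.** *No definition that satisfies P1 and P2′ in flat binary models is in NP, unless the polynomial hierarchy collapses.*

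**Proof:** Given $\psi(y_1,\dots,y_m)$, take a flat model with variables $A$ and $Y_i^0,Y_i^1$, all actually 0. Let the breaking sets be $\mathcal V$ and the sets $\hat y$ such that $\psi(y)$ holds. This effect has a formula of polynomial size.

If $\psi$ is unsatisfiable, then $A=0$ is a cause by P1. Suppose that $\psi$ has exactly one satisfying assignment $y$. Then $\varphi$ is equivalent to $\alpha\vee\beta$, where $\alpha$ says that some variable in $\hat y$ is 0, and $\beta$ says that the variables outside $\hat y$ are not all equal. By P2′, $A=0$ is not a cause.

The randomized reduction of Valiant and Vazirani (1986) preserves unsatisfiability. With inverse-polynomial probability, it turns a satisfiable formula into one with exactly one solution. Repeat it polynomially many times, and use a union bound to fix coins for which every satisfiable formula of a given length has a successful repetition. A formula is then unsatisfiable iff $A=0$ is a cause in all the resulting instances. If the definition is in NP, this gives $\text{co-NP}\subseteq\mathrm{NP}/\mathrm{poly}$, and the hierarchy collapses (Yap 1983). ∎

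## 6 Responsibility and Blame

Chockler and Halpern (2004) give a cause the degree of responsibility $1/(k+1)$, where $k$ counts the changes needed to make it critical. We need not fix how these changes are counted. A *responsibility measure* for a definition is any function that is 0 on non-causes and takes values in $\{1,1/2,\dots,1/|\mathcal V|\}$ on causes. Given an explicit list of situations $(M,\vec u)$ with rational probabilities, the *degree of blame* of $X\gets x$ for $\varphi$ is the expected responsibility of $X=x$ for $\varphi$ in $(M_{X\gets x},\vec u)$.

Responsibility inherits the lower bound of Theorem 5.2. For blame we use Krentel's metric reductions, in which the answer is recovered from the input and one function value.

**Theorem 6.1.** *For every admissible definition and every responsibility measure for it, computing blame is $\mathrm{FP}^{\rm NP}$-hard under metric reductions. This holds even if all situations share one flat binary model and the effect is a formula. For $L^*$, there is a responsibility measure for which blame is in $\mathrm{FP}^{\rm NP}/\mathrm{poly}$.*

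**Proof:** Encode the output of a given $\mathrm{FP}^{\rm NP}$ function by a fixed polynomial number $\ell$ of bits. Each bit is the answer to a $\Delta_2^P$ question. The proof of Theorem 5.2 gives, for bit $t$, an instance with effect $\varphi_t$ that is in $L_{\rm upd}$ if the bit is 1, and is screened by some $G_t$ otherwise. Rename variables so that these instances share only $A$. Add variables $C_t,E_t$, set directly by the context, and put

$$\varphi=\bigwedge_{t\le\ell}\big(C_t=0\vee(E_t=1\wedge\varphi_t)\big).$$

In context $\vec u_t$, let $E_t=1$, and let all other variables be 0.

If bit $t$ is 1, take a minimal breaking set $S$ for $\varphi_t$ that contains $A$. Then $S\cup\{C_t\}$ is a minimal breaking set for $\varphi$ in context $\vec u_t$.

If bit $t$ is 0, then $G_t\cup\{E_j:j\ne t\}$ screens $A$ in that context. To see this, take a breaking set containing $A$. If it contains some $C_j$ with $j\ne t$, then conjunct $j$ is false once $E_j$ is reset. Otherwise conjunct $t$ is false, and it stays false by the choice of $G_t$.

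So the responsibility $d_t$ of $A=0$ in context $\vec u_t$ is positive iff bit $t$ is 1. Let $n=|\mathcal V|$ and $\lambda=1/(2n^2)$, and give $\vec u_t$ probability proportional to $\lambda^t$. The blame of $A\gets0$ determines $\sum_t\lambda^td_t$. Distinct possible values of $d_t$ differ by at least $1/n^2$, while $0\le\sum_{j>t}\lambda^jd_j<\lambda^t/n^2$. We can therefore recover $d_1,d_2,\dots$ in turn.

For the upper bound, assign a cause the responsibility $1/(k+1)$, where $k$ is the least number of variables flipped by a contingency that passes the test $(\emptyset,\emptyset)$. This number exists because $L^*\subseteq L_{\rm orig}$, and it can be found with an NP oracle. ∎

## A Proof of Theorem 5.4

**Part (a).** Suppose that $K\notin S_2^P$. We construct a principled definition to which $K$ does not reduce.

For each $n$, we choose either $L_{\rm upd}$ or $L_{\max}$, and use it on the instances with $n$ endogenous variables. Since $\preceq$ relates only instances with the same model, Theorem 4.2 shows that every sequence of choices gives a principled definition. It is also invariant.

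Enumerate the polynomial-time functions $f_1,f_2,\dots$. Before step $i$, choices have been made for a finite set $J$ of values of $n$. We claim that there is an input $\sigma$ such that either

1. the number of variables of $f_i(\sigma)$ is in $J$, and the verdict already chosen disagrees with membership of $\sigma$ in $K$; or
2. that number is not in $J$, and the verdict of at least one of $L_{\rm upd}$ and $L_{\max}$ disagrees with membership of $\sigma$ in $K$.

Suppose not, and define a predicate $Q(\sigma,y,z)$ as follows. If the number of variables of $f_i(\sigma)$ is in $J$, compute the chosen verdict by exhaustive search and return it. This takes polynomial time because $J$ is finite. Otherwise, read $y$ as a contingency and $z$ as a test, and return whether $y$ passes $z$.

In the second case, $\sigma\in K$ implies $f_i(\sigma)\in L_{\rm upd}$, so $\exists y\forall z\,Q$. Likewise, $\sigma\notin K$ implies $f_i(\sigma)\notin L_{\max}$, so $\exists z\forall y\,\neg Q$. Hence $K\in S_2^P$, a contradiction.

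If alternative 1 holds, $f_i$ already fails. If alternative 2 holds, we make one more choice so that it fails. Use $L_{\rm upd}$ for every $n$ that is never assigned. No $f_i$ reduces $K$ to the resulting definition.

**Part (b).** A *commitment* is a pair $(P,R)$ of finite sets of instances, accepted and rejected respectively, such that

- $P\subseteq L_{\max}$;
- $R\cap L_{\rm upd}=\emptyset$; and
- there are no $I\in P$ and $I'\in R$ with $I\preceq I'$.

A commitment can be extended to cover any instance $I$ by the following rule.

1. If $I_0\preceq I$ for some $I_0\in P$, add $I$ to $P$.
2. Otherwise, if $I\preceq I_1$ for some $I_1\in R$, add $I$ to $R$.
3. Otherwise, run the algorithm of Lemma 5.3. Add $I$ to $P$ if it reports $I\in L_{\max}$, and to $R$ if it reports $I\notin L_{\rm upd}$.

The result is a commitment, because $\preceq$ is transitive and both $L_{\rm upd}$ and $L_{\max}$ are closed upward. The relation $\preceq$ is in co-NP. So the rule can be applied in expected polynomial time with an NP oracle.

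Now suppose that $K\notin\mathrm{ZPP}^{\rm NP}$. Start with the empty commitment, and consider the polynomially clocked oracle machines in turn. For each machine, there must be an input and an extension of the current commitment that answers all its queries and makes it err about $K$. Otherwise we could hard-wire the current commitment, simulate the machine, and answer each query by the rule above. Every run would be correct, giving $K\in\mathrm{ZPP}^{\rm NP}$. Adopt such an extension and continue.

Let $P_\infty$ and $R_\infty$ be the unions of the sets constructed, and put

$$L=L_{\rm upd}\cup\{I: I_0\preceq I\text{ for some }I_0\in P_\infty\}.$$

This set is closed upward and lies between $L_{\rm upd}$ and $L_{\max}$, so it is principled. It contains $P_\infty$ and is disjoint from $R_\infty$. Hence every machine errs when its oracle is $L$. ∎

## B Proof of Theorem 5.5

Encode an intervention by two bits per variable, with two of the four codes meaning "left alone". The profile of an instance $I$ with $n$ variables is then a Boolean function of $2n$ bits. A circuit for it, of size at most $q(|I|)$ for a fixed increasing polynomial $q$, can be constructed from $I$.

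Let $O_I$ be the set of functions obtained from the profile by permuting the variables other than $X$. Any member of $O_I$ determines membership of $I$ in the three languages of Definition 2.1. A circuit for any member yields a circuit for the payoff matrix, up to a renaming of rows and columns.

A *trial* takes $I$, a parameter $s$, and a string $r$ of coins. It has three steps.

**Step 1: choose a member of $O_I$.** Maintain a list of constraints of the form $g(e)=b$, initially empty. The *survivors* are the functions in $O_I$ that satisfy the list. While there are two distinct survivors, find the lexicographically least input $e$ on which some two survivors differ. Toss a coin $b$, and add the constraint $g(e)=b$.

Both values of $b$ leave at least one survivor, and at least one value leaves at most half of them. (This is the halving argument familiar from teaching sets.) Since $|O_I|\le n!$, the expected number of rounds is at most $2\log_2 n!$.

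Whether two survivors differ on an input with a given prefix is an NP question: guess two permutations and the input. So each round takes polynomial time with an NP oracle. The oracle also finds a permutation, and hence a circuit, for the last survivor $g$. That circuit may depend on how $I$ is written. The function $g$ and the number of rounds depend only on $O_I$ and $r$.

**Step 2: choose a circuit for $g$.** We use the normal-form technique of Agrawal and Thierauf (2000). Run the learner of Theorem 3.3 on $g$, with size bound $q(s)$. Answer each equivalence query with the lexicographically least counterexample, found with the NP oracle. Proceed only when a query confirms a circuit $\Gamma$. Everything the learner sees depends only on $g$, $s$, and $r$, so the same is true of $\Gamma$.

**Step 3: decide.** Apply Lemma 5.3 to the payoff circuit obtained from $\Gamma$. Accept if it reports membership in $L_{\max}$, and reject otherwise.

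We abort the trial if the number of rounds in Step 1, the number of the learner's own steps, or the running time of Step 3 exceeds a fixed polynomial in $s$. We also abort if the learner stops without a confirmed circuit. By Markov's inequality, the three polynomials can be chosen in turn so that the trial aborts with probability at most $1/2$ whenever $|I|\le s$. The string $r$ then has length polynomial in $s$.

For every $I$, $s$, and $r$, including those with $s<|I|$, the following hold.

1. The outcome (accept, reject, or abort) depends only on $O_I$, $s$, and $r$.
2. Acceptance implies $I\in L_{\max}$, and rejection implies $I\notin L_{\rm upd}$.
3. The trial takes time polynomial in $|I|+s$, with an NP oracle.

There are fewer than $2^{s+1}$ instances of length at most $s$. By a union bound, there is a list $\rho_s$ of $s+2$ coin strings such that each of these instances has a trial with parameter $s$ and coins from $\rho_s$ that does not abort. Fix such a list for every $s$.

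To decide whether $I\in L^*$, run the trials for $s=1,2,\dots$ and $r\in\rho_s$, in order, until one does not abort. Put $I$ in $L^*$ iff that trial accepts and $I\in L_{\rm orig}$.

The order of the trials does not depend on $|I|$. So by property 1, $L^*$ is invariant, even across instances of different lengths. By property 2, $L_{\rm upd}\subseteq L^*\subseteq L_{\rm orig}\cap L_{\max}$. The search ends by $s=|I|$, and $L_{\rm orig}$ is in NP for binary models. By property 3, $L^*\in\Delta_2^P/\mathrm{poly}$, with advice $\rho_1,\dots,\rho_{|I|}$.

Finally, assume the circuit lower bound in the statement. Klivans and van Melkebeek (2002) showed that one can then compute, in time polynomial in $t$, a list of strings such that every SAT-oracle circuit of size $t$ that accepts at least half of its inputs accepts a string on the list. For fixed $I$ with $|I|\le s$, the condition that the trial does not abort is computed from $r$ by a SAT-oracle circuit of size polynomial in $s$. We can therefore use their lists as the $\rho_s$, which puts $L^*$ in $\Delta_2^P$. It is $\Delta_2^P$-hard by Theorem 5.2. ∎
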